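\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[title,titletoc]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The order of the largest invasion probability for the Moran processes on simple graphs under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the birth-death (BD) and death-birth (DB) processes with frequency-dependent birth and death fitnesses $1+\psi_1/N$ and $1+\psi_2/N$, which da Silva and Souza studied on the star with $N$ vertices. There, a uniformly placed mutant fixes with probability of order $1/N$. We determine how far this can be improved on connected, undirected, unweighted graphs. The invasion probability is always $O(N^{-1/3})$ for the BD process and $O(N^{-1/2})$ for the DB process. Explicit graphs attain both orders whenever $\psi_1\ge0\ge\psi_2$ and $\min(\psi_1-\psi_2)>0$.

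More generally, for a selective advantage $s$ and $\sigma=sN^2$, the largest relative gain over the neutral invasion probability is of order $\min\{\sigma,\sigma^{2/3},N\}$ for the BD process with $s\le1$, and of order $\min\{\sigma,\sigma^{1/2}\}$ for the DB process with $s\le1/N$. Thus the star doubles a vanishing birth advantage under BD updating, while the best graphs multiply it by a factor of order $N$, under either rule. In the BD process, the invasion probability can stay bounded away from zero if and only if $s$ is at least of order $N^{-1/2}$.
\end{abstract}

\section{Introduction}

\subsection{Background}

\citet{lhn} observed that the graph on which a population lives can raise the chance that an advantageous mutant takes over. Their simplest example is the star, on which a constant birth fitness $r$ acts, under birth-death (BD) updating, as $r^2$ does in a well-mixed population. Under death-birth (DB) updating the same graph suppresses selection. \citet{kkk} formulated both processes with two fitnesses, one for birth and one for death.

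\citet{dss} let these two fitnesses be smooth functions of the mutant frequency, at distance of order $1/N$ from $1$, where $N$ is the population size. They derived continuous approximations for the star and compared its invasion probability with that of the complete graph. For a uniformly placed mutant the ratio has a finite limit. For instance, for the BD process with birth fitness $1+\psi/N$, $\psi$ constant, their limit is $2e^\psi/(1+e^\psi)<2$. Their model is defined on every simple connected graph, so one may ask what the best graph achieves at this intensity of selection.

For the BD process, the known extremal results concern much stronger selection. \citet{comets} found undirected graphs that outperform the star. \citet{giak} and \citet{goldberg} constructed undirected graphs whose invasion probability tends to $1$ for fixed $r>1$, at an essentially optimal rate. The bound of \citet{giak} also allows $r=1+s$ with $s\to0$. It reads $1-O(s^{-1}N^{-1/3}\log N)$, and so gives no information below $s=N^{-1/3}$.

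For the DB process, amplification is limited and transient \citep{tkadlec}. The slope of the invasion probability at neutrality can be expressed through coalescing random walks \citep{allen17,allen20}; see \citet{allen21} for the BD case. In this way \citet{allen20} found weighted graphs whose DB slope approaches $3/2$ times that of the complete graph. \citet{svoboda} describe these as the strongest known DB amplifiers, and raise the problem of finding large and substantially strong unweighted ones. Some unweighted examples were found numerically by \citet{richter}.

In this paper we find the order of magnitude of the largest invasion probability over all simple connected graphs with $N$ vertices. We do so for every advantage $s\le1$ in the BD process, and every $s\le1/N$ in the DB process. The upper bounds hold for arbitrary frequency dependence. The constructions work for any frequency dependence in which neither fitness penalizes the mutant and their combined advantage is at least $s$. At the scale $s=1/N$ of \citet{dss}, the answers are $N^{-1/3}$ and $N^{-1/2}$. As $s\to0$, the best amplification factor is of order $N$ for both processes.

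\subsection{Outline}

Section~\ref{sec:model} defines the processes and an associated electrical network. Section~\ref{sec:inv} states the upper bound (Theorem~\ref{thm:upper}), describes the graphs that attain it (Theorem~\ref{thm:lower}), and compares them with the star. Section~\ref{sec:disc} discusses the limits of these results. The theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{On the notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The norm $\Vert\bm M\Vert$ of a matrix is its largest absolute row sum. A set $\eta$ of vertices is identified with its indicator vector $(\eta_x)$. For a measure $\mu$ we write $\mu(f)=\sum_x\mu_xf(x)$.

\section{Evolutionary dynamics on graphs}\label{sec:model}

\subsection{The BD and DB processes}

Throughout, $G=(V,E)$ is a simple, undirected, unweighted, connected graph with $N$ vertices and degrees $d_x$. The state is the set $\eta\subset V$ of mutants. Residents have birth and death fitness $1$. Mutants have birth fitness $\varphi_1$ and death fitness (propensity to die) $\varphi_2$, both positive functions of $|\eta|/N$.

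We work in continuous time, which does not affect fixation probabilities. In the BD process, each individual reproduces at a rate equal to its birth fitness, and the offspring replaces a neighbour chosen proportionally to death fitness. In the DB process, each individual dies at a rate equal to its death fitness, and is replaced by the offspring of a neighbour chosen proportionally to birth fitness. Let $F(\eta)$ be the fixation probability from $\eta$. The \emph{invasion probability} is
\[
\phi(G)=\frac1N\sum_{v\in V}F(\{v\}).
\]

In the neutral case $\varphi_1=\varphi_2=1$, the individual at $x$ is replaced from a neighbour $y$ at rate $q(x,y)=c_{xy}/\mu_x$, where
\[
\text{BD:}\quad \mu_x=\frac1{d_x},\quad c_{xy}=\frac1{d_xd_y};
\qquad\qquad
\text{DB:}\quad \mu_x=d_x,\quad c_{xy}=1 .
\]
For general fitnesses, let $\alpha_x$ be the fraction of the neighbours of $x$ that have the same type as $x$. Call an edge \emph{discordant} if it joins a resident $x$ to a mutant $y$. Along such an edge, $y$ replaces $x$ at rate $q(x,y)\rho^+$ and $x$ replaces $y$ at rate $q(y,x)\rho^-$, where
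\begin{equation}\label{eq:rho}
\begin{aligned}
\text{BD:}\quad&\rho^+=\frac{\varphi_1}{\alpha_y\varphi_2+1-\alpha_y},&\quad&\rho^-=\frac{\varphi_2}{\alpha_x+(1-\alpha_x)\varphi_2};\\
\text{DB:}\quad&\rho^+=\frac{\varphi_1}{\alpha_x+(1-\alpha_x)\varphi_1},&&\rho^-=\frac{\varphi_2}{\alpha_y\varphi_1+1-\alpha_y}.
\end{aligned}
\end{equation}
We denote by $r_x=r_x(\eta)$ the total rate at which $x$ changes type, and by $\cA$ the generator. Their neutral versions are $r_x^0$ and $\cA^0$.

\subsection{The associated network}\label{sec:net}

We regard $\mu_x$ as a mass and $c_{xy}$ as a conductance, and put $S=\mu(V)$ and $\pi=\mu/S$. The walk $(X_t)$ with jump rates $q(x,y)$ traces a neutral lineage backwards in time. It is reversible with respect to $\pi$. Let $\cL$ be its generator, $T_\Omega$ its hitting time of a set $\Omega$, and
\[
\cE(f)=\sum_{\{x,y\}\in E}c_{xy}(f(x)-f(y))^2,\qquad k_t(x,y)=\frac{\PP_x(X_t=y)}{\pi_y}.
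\]
Since $\cA^0\eta_x=(\cL\eta)(x)$, the quantity $\pi(\eta)$ is a neutral martingale, and the neutral invasion probability is $1/N$.

We use the following standard facts on reversible chains \citep[Chapters 2 and 3]{af}. The kernel $k_t$ is symmetric, $k_t(x,x)$ decreases to $1$, and
\[
k_t(x,y)^2\le k_t(x,x)k_t(y,y),\quad \sum_y\pi_yk_t(x,y)^2=k_{2t}(x,x),\quad \int_0^\infty(k_t(x,x)-1)\,dt=\EE_\pi T_x .
\]
The effective resistance $R(x,\Omega)$ is the least $R$ such that $f(x)^2\le R\,\cE(f)$ for all $f$ vanishing on $\Omega$. It obeys the triangle inequality. The Green function
\[
g_\Omega(x,y)=\frac1{\mu_y}\EE_x\int_0^{T_\Omega}\one\{X_t=y\}\,dt
\]
is symmetric, and $0\le g_\Omega(x,y)\le g_\Omega(x,x)=R(x,\Omega)$.

\section{The largest invasion probability}\label{sec:inv}

From now on $s>0$ measures the intensity of selection, and $\sigma=sN^2$. We study $N\phi(G)-1$, the relative gain over a neutral mutant.

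\subsection{A bound for every graph}

\begin{theorem}\label{thm:upper}
Let $G$ have $N\ge5$ vertices, and suppose that $|\log\varphi_1|\le s$ and $|\log\varphi_2|\le s$ at all frequencies.
\begin{enumerate}
\item[i)] For the BD process, $N\phi(G)-1\lesssim\min\{\sigma,\sigma^{2/3},N\}$.
\item[ii)] For the DB process, if $s\le(\log N)^{-2}$, then $N\phi(G)-1\lesssim\min\{\sigma,\sigma^{1/2}\}$.
\end{enumerate}
\end{theorem}

The proof has two steps. Up to constants, selection adds at most $s^2t$ to the probability that the mutant is still present at time $t$. On the other hand, no graph can keep many neutral lineages alive for long. Balancing the two estimates gives the exponents.

\subsection{Finding the extremal graphs}\label{sec:graphs}

Our graphs consist of a set $O$ of $z$ \emph{centers}, a \emph{hub} $H$, and many \emph{branches}, each joined to one center by a single edge. The branches have levels $j=0,\dots,J$. There are $K_j$ branches of level $j$, shared equally among the centers, and their size is governed by $n_j=8^{-j}n$. Below, $\eps>0$ is a small absolute constant, fixed in Appendix~\ref{app:lower}, and $N$ is large in terms of $\eps$.

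\paragraph{The graph $G^{BD}_{N,s}$, for $s\le1$.} Put
\[
z=\big\lceil\max\{\eps^{-1},\min\{\sigma^{1/3},\eps\sqrt N\}\}\big\rceil,\qquad K=z^2,\qquad D=\lceil\eps N/z\rceil .
\]
Let $J\ge0$ be the largest integer with $64^JK\le N/20$, and let $n=64^J$. Take $K_j=4^jK$ for $j<J$, and $K_J=8^JK$. A branch of level $j$ has a root, adjacent to its center and to $n_j$ further vertices, which form disjoint cliques of size $8^j$. In particular, the branches of level $0$ are stars. Every center is adjacent to every hub vertex.

\paragraph{The graph $G^{DB}_{N,s}$, for $s\le1/N$.} Put
\[
z=1,\qquad K=\big\lceil\max\{\eps^{-2},\eps\sqrt\sigma/2\}\big\rceil,\qquad D=1 .
\]
Let $J\ge0$ be the largest integer with $32^JK^2\le\eps^2N$, and let $n=32^JK$. Take $K_j=4^jK$ for all $j$. A branch of level $j$ is a lollipop: a path on $n_j$ vertices, whose first vertex is adjacent to the center and whose last vertex is adjacent to one vertex of a clique on $n_j$ further vertices. The center is adjacent to exactly one hub vertex.

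\paragraph{The hub.} In both cases the branches use at most $6Kn\le0.3N$ vertices. The hub consists of all vertices not yet used, so $|H|\ge N/2\ge82D$. Let $L=\lfloor(|H|/D)^{1/3}\rfloor\ge3$. Split $H$ as evenly as possible into classes indexed by the torus $\mathbb Z_L^3$; each class has between $D$ and $3D$ vertices. Two distinct hub vertices are adjacent if the indices of their classes differ by at most $1$ in every coordinate.

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps,c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Suppose that, at all frequencies,
\begin{equation}\label{eq:adv}
\varphi_2\le1\le\varphi_1\qquad\text{and}\qquad\varphi_1/\varphi_2\ge e^s .
\end{equation}
\begin{enumerate}
\item[i)] For the BD process and $0<s\le1$, we have $N\phi(G^{BD}_{N,s})-1\ge c\min\{\sigma,\sigma^{2/3},N\}$.
\item[ii)] For the DB process and $0<s\le1/N$, we have $N\phi(G^{DB}_{N,s})-1\ge c\min\{\sigma,\sigma^{1/2}\}$.
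\end{enumerate}
\end{theorem}

The pairs $(\varphi_1,\varphi_2)=(e^s,1)$ and $(1,e^{-s})$ satisfy the hypotheses of both theorems. So the bounds match for selection on birth alone, and for selection on death alone.

Informally, the branches hold most of the mass, yet two lineages usually meet in the hub, where each vertex has very small mass. Drift then acts as it would in a much larger population. Coupling slow reservoirs to a well-connected core is already the idea behind the amplifiers of \citet{giak} and \citet{goldberg}. The difficulty here is that lineages spend very little time in the hub. The branches of levels $1,\dots,J$ give two lineages repeated chances to be there together, at every time scale, without making them meet elsewhere.

\subsection{Comparing with the star and the complete graph}

We first specialize to the regime of \citet{dss}. All maxima below are over connected simple graphs with $N$ vertices, and $N\to\infty$.

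\begin{corollary}\label{cor:weak}
Let $\varphi_i=1+\psi_i/N$, with $\psi_1,\psi_2$ fixed continuous functions on $[0,1]$. Then $\max_G\phi(G)$ is $O(N^{-1/3})$ for the BD process and $O(N^{-1/2})$ for the DB process. If $\psi_1\ge0\ge\psi_2$ and $\min(\psi_1-\psi_2)>0$, these are the exact orders. The constants depend on $\psi_1$ and $\psi_2$.
\end{corollary}

Indeed, each theorem applies with $s$ a suitable constant multiple of $1/N$. So the ratio to the complete graph, which is bounded for the star, can be of order $N^{2/3}$ for BD and $N^{1/2}$ for DB, and no larger.

Next, the graphs of Section~\ref{sec:graphs} do not depend on $s$ when $\sigma\le1$. We may therefore divide by $s$ and let $s\to0$ in both theorems. This gives the first part of the next corollary. The second part restates the BD bounds.

\begin{corollary}\label{cor:slope}
Let $\varphi_1=r$ be constant and $\varphi_2=1$.
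\begin{enumerate}
\item[i)] For both processes, $\max_G\frac{d}{dr}\phi(G)\big|_{r=1}\asymp N$.
\item[ii)] For the BD process and $1<r\le2$, $\max_G\phi(G)\asymp N^{-1}+\min\{1,(r-1)^{2/3}N^{1/3}\}$.
\end{enumerate}
\end{corollary}

For comparison, the slope in (i) tends to $1/2$ on the complete graph, and to $1$ on the star under BD updating. For DB updating, \citet{allen20} write it as $(N_{\rm eff}-2)/(2N)$, where $N_{\rm eff}$ is an effective population size. Their best weighted graphs have $N_{\rm eff}/N\to3/2$. By (i), the maximum of $N_{\rm eff}$ over unweighted graphs is of order $N^2$.

\section{Discussion}\label{sec:disc}

Under either update rule, selection much weaker than $N^{-2}$ gives a negligible relative gain on every simple graph, and selection of order $N^{-2}$ gives a gain of order one on some. Above this scale the two rules separate, because a branch with $n$ vertices can hold a lineage for a time of order $Nn^2$ under BD updating, but of order $n^3$ under DB updating. In the BD process the best invasion probability reaches a positive constant when $s$ is of order $N^{-1/2}$.

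Our results give orders of magnitude only. The constant $c$ is very small and $N_0$ is very large, so we make no claim about moderate populations. We do not show that the invasion probability of our BD graphs tends to $1$ for $s\gg N^{-1/2}$, and our DB construction is restricted to $s\le1/N$. Theorem~\ref{thm:lower} also leaves out fitness advantages that change sign, as in coordination and coexistence games. Theorem~\ref{thm:upper} covers these, but we do not know for which of them it is sharp.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By \eqref{eq:rho}, the hypothesis of the theorem gives
\begin{equation}\label{eq:ratio}
e^{-2s}r^0_x\le r_x\le e^{2s}r^0_x .
\end{equation}
The linear bound comes from an exponential of $\pi(\eta)$. For closely related arguments see \citet{ars} and \citet[Lemma 6]{giak}.

\begin{lemma}\label{lem:linear}
We have $N\phi(G)\le1+4\sigma$.
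\end{lemma}

\begin{proof}
Let $a=4\sigma$ and $f(\eta)=e^{-a\pi(\eta)}$. In both processes $\pi_x\ge N^{-2}$, so $a\pi_x\ge4s$. Summing over discordant edges, with $x$ resident and $y$ mutant,
\[
\cA f\ge\frac{af}S\sum c_{xy}\left(e^{-2s}\,\frac{e^{a\pi_y}-1}{a\pi_y}-e^{2s}\,\frac{1-e^{-a\pi_x}}{a\pi_x}\right).
\]
The bracket increases with $a\pi_x$ and with $a\pi_y$, and vanishes when both equal $4s$. Hence $\cA f\ge0$. Optional stopping gives $F(\eta)\le(1-e^{-a\pi(\eta)})/(1-e^{-a})\le(1+a)\pi(\eta)$, and we sum over singletons.
\end{proof}

Now give every individual its own label and run the neutral replacements. The vertices carrying label $v$ form a \emph{family}, which evolves as the neutral process started from $\{v\}$. Let $Z(t)$ be the expected number of nonempty families at time $t$. This function is continuous and decreases from $N$ to $1$.

\begin{lemma}\label{lem:entropy}
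If $s\le1/2$, then $N\phi(G)\le2Z(t)+16s^2Nt$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\PP$ and $\PP^0$ be the laws on $[0,t]$ of the process and of the neutral process, both started from one uniformly placed mutant. The relative entropy of $\PP^0$ with respect to $\PP$ is
\[
\EE^0\int_0^t\sum_x\Big(r_x-r_x^0-r_x^0\log\frac{r_x}{r_x^0}\Big)du\le4s^2\,\EE^0\int_0^t\sum_xr_x^0\,du ,
\]
by \eqref{eq:ratio} and the inequality $e^w-1-w\le w^2$ for $|w|\le1$. The last expectation is the mean number of changes of a uniformly chosen family. Replacements occur at total rate $N$ and each changes at most two families, so it is at most $2t$.

The squared Hellinger distance $\int(\sqrt{d\PP}-\sqrt{d\PP^0})^2$ is at most the relative entropy. Hence $\sqrt{\PP(A)}\le\sqrt{\PP^0(A)}+\sqrt{8s^2t}$ for every event $A$. Take $A=\{\eta\ne\emptyset\text{ at time }t\}$, for which $\phi(G)\le\PP(A)$ and $\PP^0(A)=Z(t)/N$.
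\end{proof}

It remains to bound $Z(t)$. We first find a small set that is close to every vertex in resistance. Let $\varrho=N$ for BD and $\varrho=1$ for DB, so that $1/c_{xy}\le\varrho\min\{d_x,d_y\}$ on every edge. The next lemma is a relative of the spanning tree lemma of \citet{df}; we give a direct proof.

\begin{lemma}\label{lem:net}
For every $\ell\ge1$ there is a nonempty $\Omega\subset V$ with $|\Omega|\le1+5N/\ell$ and $R(x,\Omega)\le5\varrho\ell$ for all $x$.
\end{lemma}

\begin{proof}
Call $x$ \emph{high} if $d_x\ge\ell$. Go through the high vertices in order of nondecreasing degree, and add $x$ to a set $\Omega_1$ if at least half of its neighbours are not yet adjacent to $\Omega_1$. Then $|\Omega_1|\le2N/\ell$. If a high vertex $x$ is not added, more than $d_x/2$ of its neighbours $y$ are adjacent to some $w_y\in\Omega_1$ with $d_{w_y}\le d_x$. The paths $x,y,w_y$, stopped at $y$ if $y\in\Omega_1$, are edge-disjoint, and each has resistance at most $2\varrho d_x$. So $R(x,\Omega_1)\le4\varrho$ for every high $x$.

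Call a shortest path a \emph{segment} if the sum of its degrees lies in $[\ell,2\ell)$. No vertex is adjacent to more than three vertices of a shortest path, so at least $\ell/3$ vertices are adjacent to a segment. Choose a maximal collection of segments whose sets of adjacent vertices are disjoint. Their first vertices form a set $\Omega_2$ with $|\Omega_2|\le3N/\ell$. Fix any vertex $x_0$ and put $\Omega=\{x_0\}\cup\Omega_1\cup\Omega_2$.

Given $x$, follow a shortest path from $x$ to $x_0$. Stop at the first vertex that is $x_0$, or is high, or brings the sum of degrees to at least $\ell$. In the first two cases $R(x,\Omega)\le\varrho\ell+4\varrho$. Otherwise we have traced a segment, and some vertex $y$ is adjacent both to it and to a chosen segment. This $y$ is within resistance $2\varrho\ell$ of the first vertex of each, so $R(x,\Omega)\le4\varrho\ell$.
\end{proof}

The next lemma shows that a light family cannot stay away from such a set for long.

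\begin{lemma}\label{lem:time}
Suppose that $R(x,\Omega)\le R$ for all $x$, and let $m>0$. From any initial state, the expected total time that the neutral process spends in states with $0<\mu(\eta)\le m$ and $\eta\cap\Omega=\emptyset$ is at most $12Rm$.
\end{lemma}

\begin{proof}
For $\eta\in[0,1]^V$ put $M=\mu(\eta)$, $u(x)=\sum_yg_\Omega(x,y)\mu_y\eta_y$ and $Q=\mu(\eta u)$, so that $0\le Q\le RM^2$. Define $\Psi(0)=0$ and otherwise
\[
\Psi=23\sqrt M+\frac{Q}{RM^{3/2}}\le24\sqrt M .
\]
The second derivative of $\Psi$ in the variable $\mu_x\eta_x$ is
\[
-\frac{23}{4M^{3/2}}+\frac1R\left(\frac{2g_\Omega(x,x)}{M^{3/2}}-\frac{6u(x)}{M^{5/2}}+\frac{15Q}{4M^{7/2}}\right)\le0 .
\]
So $\Psi$ is concave in each coordinate. A jump changes only one coordinate, and $\mu(\cL\eta)=0$. Therefore, in any state $\eta\neq\emptyset$,
\[
\cA^0\Psi\le\sum_x(\cL\eta)(x)\frac{\partial\Psi}{\partial\eta_x}=\frac{2\mu(u\,\cL\eta)}{RM^{3/2}}=\frac{2\mu(\eta\,\cL u)}{RM^{3/2}} .
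\]
Outside $\Omega$ we have $\cL u=-\eta$. On $\Omega$ we have $\cL u\ge0$, with $\mu(\one_\Omega\cL u)=\mu(\eta\setminus\Omega)$. Hence $\mu(\eta\,\cL u)$ is never positive, and it equals $-M$ if $\eta\cap\Omega=\emptyset$.

It follows that $\widehat\Psi=\min\{\Psi,24\sqrt m\}$ satisfies $\cA^0\widehat\Psi\le0$ everywhere, and $\cA^0\widehat\Psi\le-2/(R\sqrt m)$ in the states under consideration. Dynkin's formula completes the proof.
\end{proof}

\begin{proposition}\label{prop:decay}
Let $\Theta(\ell)=60N\ell^2$ for BD, and $\Theta(\ell)=120\ell^3+32\ell^2\log N$ for DB. If $\kappa\ge8$ and $t\ge6\,\Theta(40N/\kappa)$, then $Z(t)\le\kappa$.
\end{proposition}

\begin{proof}
We may assume $\kappa<N$. Let $\ell=40N/\kappa$ and take $\Omega$ from Lemma~\ref{lem:net}. Call a family \emph{small} if it is nonempty, has at most $\ell$ vertices, and avoids $\Omega$. We claim that, from any state, a family is small for an expected total time of at most $\Theta(\ell)$.

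For BD, a small family has mass at most $\ell$, and Lemma~\ref{lem:time} gives the claim. For DB, that lemma bounds by $120\ell^3$ the time spent being small with mass $M\le2\ell^2$. A small family with $M>2\ell^2$ contains a vertex $x$ with $d_x\ge M/\ell>2\ell$, and so $r^0_x\ge1/2$. Since $M$ is a martingale, $\cA^0\log(1+M)\le0$ in every state. In the states just described, the inequality $\log(1-w)+w\le-w^2/2$ gives
\[
\cA^0\log(1+M)\le-\frac14\Big(\frac{d_x}{1+M}\Big)^2\le-\frac1{16\ell^2}.
\]
As $\log(1+M)\le2\log N$, the expected time spent in them is at most $32\ell^2\log N$. This proves the claim.

Let $t(\kappa)=\inf\{t\ge0:Z(t)\le\kappa\}$. Families are disjoint. So at each time before $t(\kappa)$, the expected number of small ones is at least $\kappa-|\Omega|-N/\ell\ge\kappa/2$. Applying the claim to each family alive at time $t(2\kappa)$, we get
\[
\frac\kappa2\big(t(\kappa)-t(2\kappa)\big)\le2\kappa\,\Theta(40N/\kappa).
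\]
Use this for $\kappa,2\kappa,4\kappa,\dots$ and note that $\Theta(\ell/2)\le\Theta(\ell)/4$. Summing gives $t(\kappa)\le\frac{16}3\Theta(40N/\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\sigma\le1$ use Lemma~\ref{lem:linear}. Part (i) is trivial if $s\ge N^{-1/2}$. So in both parts we may assume $\sigma\ge1$ and $s\le1/2$. By Lemma~\ref{lem:entropy} and Proposition~\ref{prop:decay}, for every $\kappa\ge8$,
\[
N\phi(G)\lesssim\kappa+\frac{\sigma^2}{\kappa^2}\quad\text{(BD)},\qquad
N\phi(G)\lesssim\kappa+\frac{\sigma^2}{\kappa^3}+\frac{\sigma^2\log N}{N\kappa^2}\quad\text{(DB)}.
\]
Take $\kappa=8\sigma^{2/3}$ and $\kappa=8\sigma^{1/2}$, respectively. The last term is then at most $\sqrt\sigma\sqrt s\log N\le\sqrt\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We treat the two processes together, each on its own graph. Until the final step, implicit constants do not depend on $\eps$, and $N$ is large in terms of $\eps$. Note that $K\ge\eps^{-2}$, $z\le D$, and $26D\le d_x\le82D$ for $x\in H$.

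We first reduce the theorem to two estimates on the place where two lineages meet (Proposition~\ref{prop:crit}). These are then proved in Propositions~\ref{prop:p} and~\ref{prop:delta}.

\subsection{Reduction to the meeting place of two lineages}

\begin{lemma}\label{lem:sel}
Under \eqref{eq:adv}, we have $r_x\ge r_x^0$ at residents and $r_x\le r_x^0$ at mutants. Moreover,
\[
\sum_{x\in V}\pi_x|r_x-r_x^0|\ge\frac s{336}\sum_{x\in H}\pi_xr_x^0 .
\]
\end{lemma}

\begin{proof}
Put $e_1=1-1/\varphi_1$ and $e_2=1-\varphi_2$. Both are nonnegative, and the larger is at least $1-e^{-s/2}\ge s/3$. From \eqref{eq:rho},
\begin{align*}
\text{BD:}\quad&\rho^+\ge1+e_1+e_2\alpha_y,&&\rho^-\le1-e_2\alpha_x;\\
\text{DB:}\quad&\rho^+\ge1+e_1\alpha_x,&&\rho^-\le1-\max\{e_2,e_1\alpha_y\}.
\end{align*}
This gives the signs. It also gives $\rho^+-\rho^-\ge\frac s6(\alpha_x+\alpha_y)$ on every discordant edge. Let $\sum'_y$ run over the neighbours of $x$ of the opposite type. Counting each edge at most twice,
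\[
\sum_{x\in V}\mu_x|r_x-r_x^0|\ge\frac s{12}\sum_{x\in H}{\sum_y}'c_{xy}(\alpha_x+\alpha_y).
\]
Since $\mu_xr_x^0=\sum'_yc_{xy}$, it suffices to show that the inner sum is at least $\frac1{28}\sum'_yc_{xy}$.

This is clear if $\alpha_x\ge1/2$. Otherwise $x$ lies on at least $13D$ discordant edges. At most $D$ of them lead to centers, and these have no larger conductance than the others. So edges inside $H$ carry at least half of $\sum'_yc_{xy}$. The ends of such an edge have at least $8D-2\ge6D$ common neighbours, each of which agrees with one end. Hence $\alpha_x+\alpha_y\ge6/82\ge1/14$ on these edges.
\end{proof}

Run two independent copies of $X$ from $x$ and $y$. Their joint generator $\cL^{(2)}$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of $\pi\otimes\pi$. Let $h_0(x,y)$ be the probability that the first vertex they occupy simultaneously lies in $H$. Then $h_0$ is symmetric, $h_0(x,x)=\one_H(x)$, and $\cL^{(2)}h_0=0$ off the diagonal. Put
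\[
p=\langle h_0,1\rangle,\qquad h=h_0-p,\qquad\delta=\max_x\sum_y\pi_y|h(x,y)| ,
\]
and let $\pi_*=\max_{x\in H}\pi_x$ and $\pi_{\max}=\max_{x\in V}\pi_x$.

The next proof corrects $\pi(\eta)$ by a quadratic function built from $h$. Two-lineage quantities are the usual tool for the slope at neutrality \citep{allen17}. Here they give a bound at positive $s$.

\begin{proposition}\label{prop:crit}
Assume \eqref{eq:adv} and $p\ge1/2$. If $a>0$ satisfies
\[
a\delta\le\frac1{10},\qquad a\pi_*\le\frac s{6720},\qquad(2+a)\pi_{\max}\le\frac1{14},
\]
then $N\phi(G)\ge1+a/4$.
\end{proposition}

\begin{proof}
Let $w(x,y)=\eta_x(1-\eta_y)$ and $Q(\eta)=\langle h,w\rangle$. For $x\ne y$ we have $\cA^0[w(x,y)]=(\cL^{(2)}w)(x,y)$. On the diagonal, $w=0$ and $(\cL^{(2)}w)(x,x)=r_x^0$. Also $\langle h,\cL^{(2)}w\rangle=\langle\cL^{(2)}h,w\rangle=0$. Therefore
\[
\cA^0Q=-\sum_x\pi_x^2h(x,x)r_x^0=pW-W_H,
\]
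where $W=\sum_{x\in V}\pi_x^2r_x^0$ and $W_H=\sum_{x\in H}\pi_x^2r_x^0$.

Put $Y(\eta)=\pi(\eta)+5aQ(\eta)$, so that $Y(\emptyset)=0$ and $Y(V)=1$. Turning a resident $x$ into a mutant increases $Y$ by
\begin{equation}\label{eq:incr}
\pi_x\Big(1+5a\sum_{y\ne x}\pi_yh(x,y)(1-2\eta_y)\Big)\in\Big[\frac{\pi_x}2,\frac{3\pi_x}2\Big].
\end{equation}
Let $f=e^{-aY}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then $p\ge1/2$, we get
\[
\cA^0f\le a^2f\Big(-5(pW-W_H)+\frac94W\Big)\le5a^2\pi_*f\sum_{x\in H}\pi_xr_x^0 .
\]
By \eqref{eq:incr}, a change of type at $x$ alters $f$ by at least $a\pi_xf/4$. It lowers $f$ if $x$ was a resident and raises $f$ otherwise. So Lemma~\ref{lem:sel} gives
\[
(\cA-\cA^0)f\le-\frac{af}4\sum_x\pi_x|r_x-r_x^0|\le-\frac{asf}{1344}\sum_{x\in H}\pi_xr_x^0 .
\]
Hence $\cA f\le0$, and optional stopping gives $F(\eta)\ge(1-e^{-aY(\eta)})/(1-e^{-a})$.

Since $\langle h,1\rangle=0$, we have $\sum_vY(\{v\})=1-5a\sum_v\pi_v^2h(v,v)\ge1-5a\pi_{\max}$. By \eqref{eq:incr}, $\sum_vY(\{v\})^2\le\frac94\pi_{\max}$. Finally, $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, and $a/(1-e^{-a})\ge1+a/2$. Thus
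\[
N\phi(G)\ge(1+a/2)(1-7a\pi_{\max})\ge1+a/4 .\qedhere
\]
\end{proof}

\subsection{Estimates for one lineage}

Put $(m_0,R_0)=(n,Nn)$ for BD and $(m_0,R_0)=(n^2,n)$ for DB.

\begin{lemma}\label{lem:scales}
\begin{enumerate}
\item[i)] For $x\in H$ we have $\mu_x\asymp1/D$, $\sum_yq(x,y)\lesssim1$, $R(x,O)\lesssim D$ and $\EE_xT_O\lesssim N/z$.
\item[ii)] A branch $B$ of level $j$ has $\mu(B)\asymp64^{-j}m_0$, and $R(x,O)\lesssim8^{-j}R_0$ for $x\in B$.
\item[iii)] We have
\[
S\asymp Km_0,\qquad\frac{8^JK_J}{R_0}\ge\frac1D,\qquad\frac{Km_0D^2}{R_0N}\lesssim\eps^2,\qquad N+\frac{SD}z\lesssim m_0R_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two bounds follow from the degrees. For the third, start with unit conductances. The Laplacian of the nearest-neighbour torus $\mathbb Z_L^3$ has eigenvalues at least $16|k|^2/L^2$, for integer $k\in(-L/2,L/2]^3$. So its effective resistances are at most $4L^{-3}\sum_{k\ne0}L^2/(16|k|^2)\le4$. The hub contains $D$ disjoint copies of this torus, each with one vertex in every class. Given $x,y\in H$, let $x_i,y_i$ be the vertices of the $i$th copy in their classes. Average over $i$ the inequality
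\[
(f(x)-f(y))^2\le3\big[(f(x)-f(x_i))^2+(f(x_i)-f(y_i))^2+(f(y_i)-f(y))^2\big].
\]
This bounds the resistance between $x$ and $y$ by $18/D$. With the conductances $c_{xy}$, it is therefore $\lesssim D$ in both processes.

For DB, one more edge leads to the center. Then $\EE_xT_O\le\mu(H)R(x,O)\lesssim N$. For BD, if $f$ vanishes on $O$, the edges from $H$ to one center give $\min_Hf^2\le82DN\cE(f)/|H|\lesssim D\,\cE(f)$. So again $R(x,O)\lesssim D$. In this case the walk jumps from any hub vertex to $O$ at rate at least $z/N$.

(ii) For BD, each clique of the branch has mass exactly $1$, and there are $64^{-j}n\ge1$ of them. The root has mass less than $1$. Every vertex of the branch is joined to its center by at most two edges, each of resistance at most $N(n_j+1)$. For DB, the mass is $n_j^2+n_j+1$ and the distance to the center is at most $n_j+2$.

(iii) For BD we have $N/1280<Kn\le S\le N$ and $\eps N/z\le D\le2\eps N/z$. Hence $8^JK_J/R_0=z^2/N\ge z/(\eps N)\ge1/D$. The third quantity is $z^2D^2/N^2\le4\eps^2$. Also $SD/z\lesssim N^2/K\lesssim Nn$.

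For DB we have $\eps^2N/32<Kn\le\eps^2N$ and $K\le n$. So $n\ge\eps\sqrt{N/32}$, and $N\le Kn^2\le n^3$ for large $N$. By (i) and (ii), $S\asymp N+Kn^2\asymp Kn^2$. The second quantity equals $1$ and the third equals $Kn/N$.
\end{proof}

Permuting the centers, together with their branches, gives automorphisms of $G$ that fix every hub vertex. Call a function on $V$ \emph{symmetric} if it is invariant under them. Identifying the vertices of each orbit turns $X$ into a reversible chain, the \emph{folded walk}. Its masses and conductances are the sums of the original ones, and $O$ becomes a single state.

Let $T$ be the first visit to $O$ after the first visit to $H$. From a vertex $x$ in a branch $B$, we have $\EE_xT_O\le\mu(B)R(x,O)\lesssim m_0R_0$. The total conductance between $O$ and $H$ is $\asymp z/D$, so the folded walk goes from $O$ to $H$ in expected time $\lesssim SD/z$. By Lemma~\ref{lem:scales} we can therefore fix $\theta$, an absolute constant times $m_0R_0$, such that
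\begin{equation}\label{eq:theta}
\theta\ge\max\{N,m_0R_0\}\qquad\text{and}\qquad\EE_xT_O\le\EE_xT\le\theta\quad\text{for all }x .
\end{equation}
For a center $o$, define
\[
U(t)=\int_0^t\frac{\PP_o(X_u\in O)}{\pi(O)}\,du,\qquad\cM(t)=\sum_B\min\{\mu(B),t/R_B\}.
\]
Here $B$ runs over the branches and the hub, and $R_B=\max_{x\in B}R(x,O)$.

\begin{lemma}\label{lem:occ}
\begin{enumerate}
\item[i)] We have $U(t)\le t+\theta$ and $U(t)\le6St/\cM(t)$.
\item[ii)] For every symmetric $f\ge0$ and every $x$,
\[
\EE_x\int_0^tf(X_u)\,du\le\EE_x\int_0^{T_O}f(X_u)\,du+U(t)\pi(f).
\]
\item[iii)] For $t=64\theta$ and every $x$, we have $\sum_y|\PP_x(X_t=y)-\pi_y|\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar k$ be the kernel of the folded walk, so that $U(t)=\int_0^t\bar k_u(O,O)\,du$.

(i) The first bound holds because $\int_0^\infty(\bar k_u(O,O)-1)\,du=\EE_\pi T_O\le\theta$. For the second, let
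\[
w(x)=\int_0^\infty e^{-u/t}\,\frac{\PP_x(X_u\in O)}{\pi(O)}\,du .
\]
This function takes a single value $w_O$ on $O$, and $U(t)\le e\,w_O$. It solves $w/t-\cL w=\one_O/\pi(O)$. With $w_B=\min_Bw$, we obtain
\[
Sw_O=\cE(w)+\frac{\mu(w^2)}t\ge\sum_B\Big(\frac{(w_O-w_B)^2}{R_B}+\frac{\mu(B)w_B^2}t\Big)\ge\frac{w_O^2\cM(t)}{2t}.
\]

(ii) Apply the strong Markov property at $T_O$, and note that $\int_0^t\bar k_u(O,y)\,du=\int_0^t\bar k_u(y,O)\,du\le U(t)$ for every folded state $y$.

(iii) By symmetry, $X_T$ is uniform on $O$ and independent of $T$. From that distribution, the squared $\ell^1$ distance to $\pi$ after time $u$ is at most $\bar k_{2u}(O,O)-1\le\theta/(2u)$, by Cauchy--Schwarz. So the sum is at most $2\PP_x(T>t/2)+\sqrt{\theta/t}\le1/16+1/8$.
\end{proof}

\subsection{Estimates for two lineages}

Let $\cD=\langle h_0,-\cL^{(2)}h_0\rangle$ be the energy of $h_0$, which is also that of $h$.

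\begin{lemma}\label{lem:energy}
We have $\cD\lesssim Km_0/(R_0S^2)\asymp1/(K\theta)$.
\end{lemma}

\begin{proof}
The function $h_0$ has the least energy among all functions with its values on the diagonal. Take a collection of functions $g:V\to[0,1]$ vanishing on $H$, such that at each vertex outside $H$ one of them equals $1$. Then $1-\max_gg(x)g(y)$ has these diagonal values. The energy of a maximum is at most the sum of the energies, so
\[
\cD\le\frac2{S^2}\sum_g\mu(g^2)\cE(g).
\]

For BD, take the indicators of the branches and of the individual centers. Centers have degree at least $N/2$. So a branch of level $j$ contributes $\lesssim8^{-j}/N$ to the sum, and a center contributes at most $2/N$. As $\sum_j8^{-j}K_j\le3K$ and $z\le K$, the sum is $\lesssim K/N=Km_0/R_0$.

For DB, take for each branch the function equal to $i/n_j$ at its $i$th path vertex, to $1$ on its clique, and to $0$ outside it. It contributes at most $3n_j$. Add the indicators of the individual path vertices, which contribute $4$ each. Add also the indicator of the center $o$, which contributes $d_o^2\le(2\cdot4^JK)^2\le4Kn$. As $\sum_jK_jn_j\le2Kn$, the sum is $\lesssim Kn=Km_0/R_0$.
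\end{proof}

\begin{proposition}\label{prop:p}
We have $1-p\lesssim\eps$.
\end{proposition}

\begin{proof}
The average of $h$ over the points $(x,x)$, $x\in H$, is $1-p$. Expand $h$, which has mean zero, in eigenfunctions of $\cL^{(2)}$. Cauchy--Schwarz gives
\[
(1-p)^2\le\cD I,\qquad\text{where}\quad I=\int_0^\infty\frac1{|H|^2}\sum_{x,y\in H}\big(k_t(x,y)^2-1\big)\,dt .
\]
Put $\Lambda=S^2D^2/N$. We show that $I\lesssim\theta+\Lambda$. Let $\gamma=SR_H\lesssim SD$. For $x\in H$, Lemma~\ref{lem:occ}(ii) with $f=\one_x/\pi_x$ gives
\begin{equation}\label{eq:heat}
t\,k_t(x,x)\le\int_0^tk_u(x,x)\,du\le\gamma+U(t).
\end{equation}

\emph{Times $t\le N$.} Here we use $\sum_{y\in H}k_t(x,y)^2\lesssim SD\,k_{2t}(x,x)$. The hub alone gives $\cM(2N)\gtrsim N/D$, so $U(2N)\lesssim SD$. By \eqref{eq:heat}, these times contribute $\lesssim(SD)^2/|H|\lesssim\Lambda$.

\emph{Times $N\le t\le\theta$.} By \eqref{eq:heat} and Lemma~\ref{lem:occ}(i), $k_t(x,y)\lesssim SD/t+S/\cM(t)$ for $x,y\in H$. So these times contribute $\lesssim\Lambda+S^2\int_N^\theta\cM(t)^{-2}dt$.

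Put $t_j=512^{-j}m_0R_0$ for $0\le j\le J$, and $t_{-1}=\theta$. For $t\le t_J$, the branches of level $J$ give $\cM(t)\gtrsim8^JK_Jt/R_0\ge t/D$. For $t_j\le t\le t_{j-1}$, those of level $j$ give $\cM(t)\gtrsim16^{-j}Km_0\asymp16^{-j}S$. Hence
\[
S^2\int_N^\theta\frac{dt}{\cM(t)^2}\lesssim S^2D^2\int_N^\infty\frac{dt}{t^2}+\sum_{j=0}^J512^{-j}\theta\cdot256^j\lesssim\Lambda+\theta .
\]

\emph{Times $t\ge\theta$.} Here we use $2k_t(x,y)^2\le k_t(x,x)^2+k_t(y,y)^2$. By \eqref{eq:heat} and $U(t)\le t+\theta$, the nonincreasing function $b(t)=k_t(x,x)-1$ has integral at most $\gamma+\theta$. So $b(t)\le(\gamma+\theta)/t$, and
\[
\int_\theta^\infty(2b+b^2)\,dt\le2(\gamma+\theta)+\frac{(\gamma+\theta)^2}\theta\lesssim\theta+\frac{\gamma^2}\theta\lesssim\theta+\Lambda .
\]

Thus $I\lesssim\theta+\Lambda$. By Lemmas~\ref{lem:energy} and~\ref{lem:scales}(iii),
\[
\cD I\lesssim\frac1K+\frac{Km_0D^2}{R_0N}\lesssim\eps^2 .\qedhere
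\]
\end{proof}

\begin{proposition}\label{prop:delta}
We have $\delta\lesssim1/K+\pi_*N/z$.
\end{proposition}

\begin{proof}
Let $t=64\theta$. Let $\bm P$ be the transition matrix of $X$ at time $t$, let $\bm\Pi$ have all rows equal to $\pi$, and let $\bm H=[h(x,y)\pi_y]$. Then $\Vert\bm H\Vert=\delta$ and $\bm{\Pi H\Pi}=\bm0$. By Lemma~\ref{lem:occ}(iii),
\[
\Vert\bm{PHP}\Vert=\Vert(\bm P-\bm\Pi)\bm{HP}+\bm{\Pi H}(\bm P-\bm\Pi)\Vert\le\delta/2 .
\]
Hence $\delta\le2\Vert\bm H-\bm{PHP}\Vert$.

Put $\nu_v=-\pi_v^2(\cL^{(2)}h_0)(v,v)$. Since $0\le h_0\le1$, we have $\nu\ge0$ on $H$ and $\nu\le0$ outside $H$. Moreover $\sum_v\nu_v=0$ and $\sum_{v\in H}\nu_v=\cD$. So the symmetric function $f=|\nu|/\pi$ has $\pi(f)=2\cD$.

By reversibility, the $(x,y)$ entry of $\bm{PHP}$ is $(e^{t\cL^{(2)}}h)(x,y)\pi_y$. So that of $\bm H-\bm{PHP}$ is
\[
\pi_y\sum_v\nu_v\int_0^tk_u(x,v)k_u(y,v)\,du .
\]
Take absolute values, sum over $y$, and apply Lemma~\ref{lem:occ}:
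\[
\frac\delta2\le\max_x\EE_x\int_0^tf(X_u)\,du\le\max_x\EE_x\int_0^{T_O}f(X_u)\,du+130\,\theta\cD .
\]
The last term is $\lesssim1/K$ by Lemma~\ref{lem:energy}. It remains to bound the expectation up to $T_O$, which vanishes for $x\in O$.

On $H$ we have $f(v)\le2\pi_v\sum_yq(v,y)\lesssim\pi_*$. So for $x\in H$ the expectation is $\lesssim\pi_*N/z$, by Lemma~\ref{lem:scales}(i).

Now let $x$ lie in a branch $B$ with center $o$. The function $g=Sg_O(x,\cdot)$ vanishes outside $B$, and $\cL g=\one_o/\pi_o-\one_x/\pi_x$. With $\Gamma(y,y')=\min\{g(y),g(y')\}$, we have
\[
\EE_x\int_0^{T_O}f(X_u)\,du=-\sum_v\nu_vg(v)=\langle\cL^{(2)}h_0,\Gamma\rangle=\langle h_0,\cL^{(2)}\Gamma\rangle .
\]
If $y'\notin B$, the function $\Gamma(\cdot,y')$ vanishes. If $y'\in B$, it is the minimum of $g$ and a nonnegative constant, so $\cL\Gamma(\cdot,y')\le\one_o/\pi_o$. The same holds in the other variable. As $0\le h_0\le1$, we conclude that $\langle h_0,\cL^{(2)}\Gamma\rangle\le2\pi(B)\lesssim1/K$.
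\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:p} we can fix $\eps$ so small that $p\ge1/2$. From now on constants may depend on this $\eps$. Recall that $\pi_*\asymp1/(DS)$.

For BD, this gives $\pi_*\asymp z/N^2$, so $\pi_*N/z\asymp1/N\le1/K$. Also $\pi_{\max}\le1/S\lesssim1/N$. For DB, we have $Kn\asymp N$ and $K^2\le N$. So $\pi_*\asymp K/N^2$ and $\pi_*N\lesssim1/K$. All degrees are $\lesssim n$, so again $\pi_{\max}\lesssim1/N$.

In both cases Proposition~\ref{prop:delta} gives $\delta\lesssim1/K$. Since $K\le N$, Proposition~\ref{prop:crit} applies for large $N$ with $a$ equal to a small constant times $\min\{K,s/\pi_*\}$. By the choice of $z$ and $K$, this minimum is of order
\[
\min\{z^2,\sigma/z\}\asymp\min\{\sigma,\sigma^{2/3},N\}\quad\text{(BD)},\qquad\min\{K,\sigma/K\}\asymp\min\{\sigma,\sigma^{1/2}\}\quad\text{(DB)}.
\]
This proves the theorem.
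\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Aldous and Fill(2002)]{af}
D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002; recompiled 2014.

\bibitem[Allen et~al.(2017)]{allen17}
B.~Allen, G.~Lippner, Y.-T. Chen, B.~Fotouhi, N.~Momeni, S.-T. Yau, and M.~A. Nowak. Evolutionary dynamics on any population structure. \emph{Nature}, 544:227--230, 2017.

\bibitem[Allen et~al.(2020)]{allen20}
B.~Allen, C.~Sample, R.~Jencks, et~al. Transient amplifiers of selection and reducers of fixation for death-Birth updating on graphs. \emph{PLoS Computational Biology}, 16(1):e1007529, 2020.

\bibitem[Allen et~al.(2021)]{allen21}
B.~Allen, C.~Sample, P.~Steinhagen, et~al. Fixation probabilities in graph-structured populations under weak selection. \emph{PLoS Computational Biology}, 17(2):e1008695, 2021.

\bibitem[Antal et~al.(2006)]{ars}
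T.~Antal, S.~Redner, and V.~Sood. Evolutionary dynamics on degree-heterogeneous graphs. \emph{Physical Review Letters}, 96:188104, 2006.

\bibitem[da~Silva and Souza(2022)]{dss}
P.~H. da~Silva and M.~O. Souza. Continuous approximations for the fixation probability of the Moran processes on star graphs. arXiv:2209.04572, 2022.

\bibitem[David and Feige(2016)]{df}
R.~David and U.~Feige. Random walks with the minimum degree local rule have $O(n^2)$ cover time. arXiv:1604.08326, 2016.

\bibitem[Giakkoupis(2016)]{giak}
G.~Giakkoupis. Amplifiers and suppressors of selection for the Moran process on undirected graphs. arXiv:1611.01585, 2016.

\bibitem[Goldberg et~al.(2019)]{goldberg}
L.~A. Goldberg, J.~Lapinskas, J.~Lengler, F.~Meier, K.~Panagiotou, and P.~Pfister. Asymptotically optimal amplifiers for the Moran process. \emph{Theoretical Computer Science}, 758:73--93, 2019.

\bibitem[Kaveh et~al.(2015)]{kkk}
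K.~Kaveh, N.~L. Komarova, and M.~Kohandel. The duality of spatial death-birth and birth-death processes and limitations of the isothermal theorem. \emph{Royal Society Open Science}, 2(4):140465, 2015.

\bibitem[Lieberman et~al.(2005)]{lhn}
E.~Lieberman, C.~Hauert, and M.~A. Nowak. Evolutionary dynamics on graphs. \emph{Nature}, 433:312--316, 2005.

\bibitem[Pavlogiannis et~al.(2017)]{comets}
A.~Pavlogiannis, J.~Tkadlec, K.~Chatterjee, and M.~A. Nowak. Amplification on undirected population structures: comets beat stars. \emph{Scientific Reports}, 7:82, 2017.

\bibitem[Richter(2021)]{richter}
H.~Richter. Spectral analysis of transient amplifiers for death-birth updating constructed from regular graphs. \emph{Journal of Mathematical Biology}, 82:61, 2021.

\bibitem[Svoboda et~al.(2024)]{svoboda}
J.~Svoboda, S.~Joshi, J.~Tkadlec, and K.~Chatterjee. Amplifiers of selection for the Moran process with both Birth-death and death-Birth updating. arXiv:2401.14914, 2024.

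\bibitem[Tkadlec et~al.(2020)]{tkadlec}
J.~Tkadlec, A.~Pavlogiannis, K.~Chatterjee, and M.~A. Nowak. Limits on amplifiers of natural selection under death-Birth updating. \emph{PLoS Computational Biology}, 16(1):e1007494, 2020.

\end{thebibliography}

\end{document}
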